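# Coresets for $\ell_p$ Regression with $p>2$: Localization and Optimal Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the size of a coreset for $\ell_p$ regression must grow with the dimension $d$ when $p>2$. We prove that every dataset has a weighted subset of $O_p(d^{p/2}\varepsilon^{-2}\log^7(1/\varepsilon))$ observations that preserves the loss of every parameter vector up to a factor $1\pm\varepsilon$. For fixed $\varepsilon$, this matches the classical lower bound of order $d^{p/2}$. It removes the factor $\log d$ from the 1989 bound of Bourgain, Lindenstrauss and Milman, which had been achieved only for even integers $p$. The result follows from a dimension-free coreset theorem for regularized losses in Hilbert space. The main step shows that a vector of residuals with bounded $\ell_p$-norm splits into local pieces whose description length does not depend on the sample size. The theorems assert existence, and we do not claim a polynomial-time construction.

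## I. Introduction

A large regression problem is often solved by first replacing the data with a small weighted subset, called a coreset, on which every parameter vector has nearly the same loss. For least squares in $d$ dimensions, $O(d/\varepsilon^2)$ observations suffice [1]. The same bound was recently proved for least absolute deviations [2].

For the loss $|t|^p$ with $p>2$, order $d^{p/2}$ observations can be necessary [3]. Bourgain, Lindenstrauss and Milman [4] showed that $C(p,\varepsilon)\,d^{p/2}\log d$ suffice. Bounds of this form underlie Lewis weight sampling [5], [6] and active regression [7]. Schechtman [8] removed the logarithm for even $p$, where $\langle a,x\rangle^p$ is the square of a linear form on a tensor space. To our knowledge, it was unknown for every other $p>2$ whether the logarithm is needed.

The logarithm has a simple source. A vector of residuals can be approximated using a few selected observations, and naming one of $m$ observations takes $\log m$ bits. We arrange the selected observations into clusters, name them relative to one another within each cluster, and balance each cluster separately.

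Our contributions are the following.

- For every real $p>2$, we obtain coresets whose size has the optimal dependence on $d$ (Theorem 3).
- For regularized losses in any Hilbert space, we obtain coresets whose size depends on neither the dimension nor the sample size (Theorem 2).
- We prove a dimension-free partial coloring theorem for $p$-th powers of linear forms (Theorem 1).
- We construct a chain of positive semidefinite kernels with rapidly decreasing diagonals and nearly sparse consecutive differences (Proposition 2). This replaces the tensor identity available for even $p$.

### A. Related work

The closest results compare with ours as follows.

- Ledoux and Talagrand [9, Ch. 15] give the size $O_p(d^{p/2}\varepsilon^{-2}\log^2 d\,\log(d/\varepsilon))$. Our bound is smaller whenever $\log(1/\varepsilon)=o(\log^{3/7}d)$, and in particular for every fixed accuracy.
- Jambulapati, Lee, Liu and Sidford [10] sparsify a broad class of losses of at most quadratic growth, with polylogarithmic overhead. Li [11] treats the regime in which $d$ is constant and $\varepsilon\to0$.
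- Repeated halving of the support goes back to Talagrand [12], and its combination with partial coloring to Reis and Rothvoss [2], [13]. We use that scheme, with a different construction of the coloring.
- We also use Lewis's change of coordinates [14], the perceptron potential argument [15], a Kotecký–Preiss cluster count [16], and a matrix iteration of Newton–Schulz type [17]. The versions we need are proved below.

### B. Organization

Sections II and III fix the notation and the problem. Section IV introduces local dictionaries. Section V states the localization results, and Section VI states the coreset bounds. Section VII concludes. Complete proofs follow in the Supplemental Material.

## II. Notation

The exponent $p>2$ is fixed, and logarithms are natural unless a base is shown.

| Symbol | Meaning |
|---|---|
| $C$ | A constant depending only on $p$, which may change between occurrences |
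| $[m]$ | The set $\{1,\dots,m\}$ |
| $\lVert\cdot\rVert$ | The Euclidean or Hilbert norm |
| $U\preceq V$ | $V-U$ is positive semidefinite |
| $\langle U,V\rangle$ | $\operatorname{tr}(U^TV)$, for matrices |
| $\mathbf I$ | The identity matrix |

Scalar functions act on vectors coordinatewise.

## III. Data Model

The data are arbitrary vectors $a_1,\dots,a_n$ in a real Hilbert space. For weights $w\in[0,\infty)^n$, put
$$F_w(x)=\sum_{i=1}^n w_i|\langle a_i,x\rangle|^p,$$
and write $F$ when all weights equal one. The *size* of $w$ is its number of nonzero entries. We call $w$ an *$\varepsilon$-coreset* if $|F_w(x)-F(x)|\le\varepsilon F(x)$ for all $x$. Responses are included by appending them to the feature vectors and fixing the last coordinate of $x$ at $-1$.

Most of the analysis concerns a normalized model. Given $b_1,\dots,b_m$ with $\|b_i\|\le1$ and a number $K\ge2$, define
$$\mathcal T=\Big\{t=(\langle b_i,x\rangle)_{i\in[m]}:\ \|x\|\le1,\ \sum_i|t_i|^p\le K\Big\}.\tag{1}$$

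## IV. Local Dictionaries

### A. Definition

A *local dictionary* on a finite set $\mathcal I$ is a countable indexed family $\mathcal D$ of nonzero vectors $g\in\mathbb R^{\mathcal I}$, with costs $\kappa(g)\ge0$, such that
$$\sum_{g\in\mathcal D:\ g_i\ne0}e^{-\kappa(g)}\le1\qquad\text{for every }i\in\mathcal I.\tag{2}$$
It has *width* $\Delta$ if every member has at most $\Delta$ nonzero entries. A sum of members may contain repetitions, and its cost is the sum of their costs. Restricting the members to a subset of $\mathcal I$ and discarding zero vectors preserves (2).

*Remark 1:* Condition (2) is Kraft's inequality for a decoder that already knows one point of the support. The location of a member is therefore not charged.

### B. Pointwise operations

*Proposition 1:* Let $\mathcal D_1,\mathcal D_2$ be local dictionaries on $\mathcal I$ of width $\Delta\ge1$, and let $\phi:\mathbb R^2\to\mathbb R$ satisfy $\phi(0,0)=0$. There is a local dictionary $\mathcal D$ with the following property. Suppose $y_1$ and $y_2$ are sums of members of $\mathcal D_1$ and $\mathcal D_2$, respectively, with $N$ terms and cost $\kappa$ in total. Then $\phi(y_1,y_2)$ is a sum of at most $N$ disjointly supported members of $\mathcal D$, of cost at most $\kappa+N\log(2e\Delta)$.

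*Proof:* See Section S.I.

### C. Choice of scales

For $k\ge0$, let $P_k=3^{\lceil(3/2)^k\rceil-1}$. This sequence starts at $P_0=1$ and is strictly increasing, so $q_k=P_k/P_{k-1}$ is an odd integer at least $3$. Set
$$S_0=1,\qquad S_k=\frac{S_{k-1}}{\sin^2(\pi/(2q_k))}.$$
From the definitions and $\sin u\le u$,
$$P_{k+1}\le6P_k^{3/2},\qquad S_k\ge4S_{k-1},\qquad S_k\ge3^{-k}P_k^2\ge P_k.$$
Since $P_k$ grows doubly exponentially,
$$\sum_{k\ge0}\frac{16^kP_{k+1}}{S_k}\le6\sum_{k\ge0}48^kP_k^{-1/2}<\infty.\tag{3}$$

For $Q\ge2$, let $L$ be the least integer with $P_L\ge Q^5$. Then $(3/2)^L=O(\log Q)$, and hence
$$\mu:=2^L(2L+3)\le C\log^2Q.\tag{4}$$
Fix an absolute constant $Q_0\ge4$ such that every $Q\ge Q_0$ satisfies
$$\mu\le\sqrt Q,\qquad16^L\le Q,\qquad\sum_{k\ge0}16^{k+1}/S_k\le Q.\tag{5}$$

*Assumption 1:* The parameters satisfy $Q\ge\max(K,Q_0)$ and $4/Q\le\beta\le1/2$.

## V. Localization and Partial Coloring

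*Proposition 2:* Under Assumption 1, there are an $m\times m$ matrix $X$, positive semidefinite $m\times m$ matrices $\Gamma_0,\dots,\Gamma_L$, and a set $\mathcal I\subseteq[m]$ with $|\mathc I|\ge(1-\beta)m$, such that:

(a) Every $t\in\mathcal T$ satisfies $\|Xt-t\|_\infty\le Q^{-4}$ and $(Xt)(Xt)^T\preceq\Gamma_0$.

(b) $\Gamma_k(i,i)\le8/(\beta S_k)$ for $i\in\mathcal I$ and $0\le k\le L$.

(c) For $i\in\mathcal I$ and $1\le k\le L$, at most $Q^{9pP_k}$ indices $j\in\mathcal I$ satisfy $|\Gamma_{k-1}(i,j)-\Gamma_k(i,j)|>Q^{-3}$.

*Proof:* See Section S.II.

*Proposition 3:* Under Assumption 1, let $\mathcal I$ be as in Proposition 2, and let $Q^{-1/2}\le\tau\le1$. There is a local dictionary on $\mathcal I$, of width $Q^{12p}$, with the following property. Every $t\in\mathcal T$ is within $\tau$, uniformly on $\mathcal I$, of a sum of at most $C\beta^{-1}\tau^{-2}\log^4Q$ members whose cost is at most $C\beta^{-1}\tau^{-2}\log^5Q$.

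*Proof:* See Section S.III.

*Remark 2:* At level $k$, part (b) makes the number of selected observations proportional to $16^k/S_k$. Part (c) makes the cost of each proportional to $P_{k+1}$. The total is bounded by (3), independently of $m$.

*Theorem 1:* In model (1), suppose $m\ge64$. There is a vector $s\in[-1,1]^m$, with at least $m/8$ entries equal to $-1$, such that $\sum_is_i\|b_i\|^p=0$ and
$$\sup_{t\in\mathcal T}\Big|\sum_is_i|t_i|^p\Big|\le C\sqrt K\,\log^{7/2}K.$$

*Proof:* See Section S.IV.

## VI. Coreset Size

### A. Regularized losses

*Theorem 2:* Let $\lambda>0$, $0<\varepsilon\le1/2$, and $D=\max\{1,\lambda^{-1}\sum_i\|a_i\|^p\}$. There are weights $w$ of size at most $CD\varepsilon^{-2}\log^7(1/\varepsilon)$ such that
$$|F_w(x)-F(x)|\le\varepsilon\big(F(x)+\lambda\|x\|^p\big)\qquad\text{for all }x.$$

*Proof:* See Section S.V.

*Remark 3:* Linear dependence on $D$ is necessary. For orthonormal data, $\lambda=1$ and $\varepsilon<1/2$, testing at $x=a_i$ shows that all $n=D$ observations must be kept.

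### B. Unregularized losses

*Theorem 3:* For every $p>2$, all $a_1,\dots,a_n\in\mathbb R^d$, and every $0<\varepsilon\le1/2$, there is an $\varepsilon$-coreset of size at most
$$C\,d^{p/2}\,\varepsilon^{-2}\log^7(1/\varepsilon).$$

*Proof:* See Section S.V.

*Remark 4:* The dependence on $d$ is optimal [3]. To recall the argument, a large normalized Gaussian sample has $F(x)$ within a factor $1\pm1/4$ of $\|x\|^p$. Absorb the weights of a $1/2$-coreset into vectors $c_1,\dots,c_N$. The upper estimate on $F_w$ gives $\|c_i\|^p\le2$. Averaging the lower estimate over the unit sphere gives $3/8\le CNd^{-p/2}$. For non-even $p$, the exponent $2$ of $1/\varepsilon$ also cannot be lowered in a bound of this form [18].

*Remark 5:* After approximating a basis by simple functions, Theorem 3 shows that every $d$-dimensional real subspace of $L_p$ embeds into $\ell_p^N$ with distortion $1+\varepsilon$ and $N\le C(p,\varepsilon)\,d^{p/2}$.

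## VII. Conclusion

For every fixed $p>2$ and $0<\varepsilon\le1/2$, the worst-case size of an $\varepsilon$-coreset for $\ell_p$ regression is $\Theta(d^{p/2})$. The proof rests on a dimension-free localization of residual vectors, which also yields coresets for regularized losses in Hilbert space. We leave open the exact dependence on $\varepsilon$ and the existence of a polynomial-time construction of this size.

---

# Supplemental Material

Sections S.I–S.III prove the propositions, and Sections S.IV and S.V prove the theorems. We use two published results.

*Fact S1 (minimax [19]):* Let $\mathcal P,\mathcal Z$ be nonempty convex subsets of finite-dimensional spaces, with $\mathcal Z$ compact. If $\Psi$ is affine in each argument, then $\inf_{\mathcal P}\sup_{\mathcal Z}\Psi=\sup_{\mathcal Z}\inf_{\mathcal P}\Psi$.

*Fact S2 (partial coloring [20]):* Let $v_l\in\mathbb R^N$ and $c_l\ge0$ satisfy $\sum_le^{-c_l^2/16}\le N/16$. There is $s\in[-1,1]^N$, with at least $N/2$ entries in $\{-1,1\}$, such that $|\langle s,v_l\rangle|\le c_l\|v_l\|$ for every $l$.

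*Remark S1:* In [20], the family is finite and the entries are arbitrarily close to $\pm1$. Compactness of the cube gives the form above for countable families.

## S.I. Proof of Proposition 1

Let $\mathcal E$ be the disjoint union of the two dictionaries. Give $g\in\mathcal E$ the weight $e^{-\kappa(g)}/(2e\Delta)$. The members whose support contains a given point then have total weight at most $1/(e\Delta)$.

A *cluster* is a finite nonempty multiset from $\mathcal E$ whose supports have a connected intersection graph. Its weight is the product of the weights of its members. It *covers* the union of their supports. Let $W_h$ be the maximum, over $i$, of the total weight of clusters that cover $i$ and have at most $h$ members.

Remove from such a cluster one member $g$ with $g_i\ne0$. What remains splits into clusters that cover disjoint sets, each meeting the support of $g$. Assign each of them to the first point of that support which it covers. Together with $g$, this assignment determines the original cluster. Therefore
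$$W_h\le\frac{(1+W_{h-1})^\Delta}{e\Delta}.$$
Since $W_0=0$, induction gives $W_h\le1/\Delta\le1$ for all $h$.

For each cluster, let $y'$ and $y''$ be the sums of its members from $\mathcal D_1$ and $\mathcal D_2$. If $\phi(y',y'')\ne0$, include this vector in $\mathcal D$, with cost equal to minus the logarithm of the cluster's weight. Its support is covered by the cluster, so (2) holds.

Finally, split the $N$ terms of $y_1$ and $y_2$ into connected components. The corresponding members of $\mathcal D$ have disjoint supports and sum to $\phi(y_1,y_2)$. Their cost is at most $\kappa+N\log(2e\Delta)$. ∎

## S.II. Proof of Proposition 2

Set $R=Q^4$, $\delta=Q^{-3}$ and $\Lambda_k=KR^{2pP_k}$. Let $\mathcal Z_k$ be the set of symmetric $m\times m$ matrices with absolute row sums at most $R$ and entries of magnitude at most $1/\Lambda_k$. For $Z_k\in\mathcal Z_k$, define
$$H_k=S_{k-1}\mathbf I+Z_k\quad(1\le k\le L),\qquad H_{L+1}=S_L\mathbf I.$$

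- *Step 1:* If $0\preceq H_1\preceq\dots\preceq H_{L+1}$, we construct $X$ with $X^TH_1X\preceq\mathbf I$.
- *Step 2:* We show that this $X$ nearly fixes every $t\in\mathcal T$.
- *Step 3:* We obtain the kernels by minimax.
- *Step 4:* We discard the indices at which (b) or (c) could fail.

### A. Proof of step 1

Let $T_q$ denote the Chebyshev polynomial of degree $q$, and put $\vartheta_k=\sin(\pi/(2q_k))$. Since $q_k$ is odd,
$$f_k(y)=\pm\frac{T_{q_k}(\vartheta_k\sqrt y)}{\sqrt y}$$
is a polynomial of degree $(q_k-1)/2$. We have $|T_{q_k}(\vartheta_k)|=1$, so we can choose the sign to make $f_k(1)=1$. Also,
$$yf_k(y)^2\le1\qquad\text{for }0\le y\le\vartheta_k^{-2}=S_k/S_{k-1}.\tag{S1}$$
The coefficients of $f_k$ alternate in sign. Their absolute values therefore sum to
$$|f_k(-1)|=\sinh(q_k\operatorname{arsinh}\vartheta_k)\le\sinh(\pi/2)<3.\tag{S2}$$

Define
$$\Phi_k(Y)=Yf_k(Y^TH_kY/S_{k-1}),\qquad X_{L+1}=\mathbf I,\qquad X_k=\Phi_k(X_{k+1}).$$
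We claim that $X_k^TH_kX_k\preceq S_{k-1}\mathbf I$. This holds for $k=L+1$. Suppose it holds for $k+1$. Because $0\preceq H_k\preceq H_{k+1}$, the matrix $U=X_{k+1}^TH_kX_{k+1}/S_{k-1}$ has spectrum in $[0,S_k/S_{k-1}]$. By (S1),
$$X_k^TH_kX_k=S_{k-1}Uf_k(U)^2\preceq S_{k-1}\mathbf I.$$
The claim follows, and we take $X=X_1$.

### B. Proof of step 2

Put $Y_0=\mathbf I$ and $Y_k=\Phi_1\circ\dots\circ\Phi_k(\mathbf I)$, so that $Y_L=X$. Regard $Y_k$ as a formal polynomial in the noncommuting symmetric variables $Z_1,\dots,Z_k$. Setting $Z_k=0$ turns $Y_k$ into $Y_{k-1}$, because $f_k(1)=1$. Thus $E_k=Y_k-Y_{k-1}$ consists of the monomials of $Y_k$ that contain $Z_k$.

For a polynomial $Y$, let $\nu(Y)$ be the sum, over its monomials, of the absolute coefficient times $R^{\text{degree}}$. This norm is submultiplicative and invariant under transposition. If $\nu(Y)\ge1$, then (S2) and $R\ge4$ give
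$$R\,\nu(\Phi_l(Y))\le3R(1+R)^{(q_l-1)/2}\nu(Y)^{q_l}\le(R\,\nu(Y))^{q_l}.$$
All the iterates have constant term $\mathbf I$, so this inequality applies to each. It follows that $\nu(E_k)\le\nu(Y_k)\le R^{P_k}$.

A product of $r$ of the matrices $Z_l$ has absolute row and column sums at most $R^r$. If it contains $Z_k$, its entries have magnitude at most $R^{r-1}/\Lambda_k$. Hence each row of $E_k$ has $\ell_1$-norm at most $R^{P_k}$ and $\ell_\infty$-norm at most $R^{P_k}/\Lambda_k$. Its $\ell_{p/(p-1)}$-norm is then at most $R^{P_k}\Lambda_k^{-1/p}$. For $t\in\mathcal T$, Hölder's inequality yields
$$\|Xt-t\|_\infty\le\sum_{k=1}^LR^{P_k}(K/\Lambda_k)^{1/p}=\sum_{k=1}^LR^{-P_k}\le1/R.$$

### C. Proof of step 3

Let $G$ be the Gram matrix of $b_1,\dots,b_m$. Then $\operatorname{tr}G\le m$, and $tt^T\preceq G$ for $t\in\mathcal T$. Let $\mathcal P$ be the set of tuples $(X,\Gamma_0,\dots,\Gamma_L)$ satisfying
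$$\sup_{t\in\mathcal T}\|Xt-t\|_\infty\le1/R,\qquad\Gamma_0\succeq XGX^T,\qquad\Gamma_1,\dots,\Gamma_L\succeq0.$$
This set is convex, by a Schur complement. Each of its elements satisfies (a).

Put $M_0=1$ and $M_k=S_k-S_{k-1}$, so that $M_k\ge S_k/2$. On $\mathcal P\times\prod_k\mathcal Z_k$, consider
$$\begin{aligned}\Psi&=\sum_{k=0}^LM_k\operatorname{tr}\Gamma_k+\sum_{k=1}^L\langle Z_k,\Gamma_{k-1}-\Gamma_k\rangle\\&=\langle H_1,\Gamma_0\rangle+\sum_{k=1}^L\langle H_{k+1}-H_k,\Gamma_k\rangle.\end{aligned}$$

Fix $Z_1,\dots,Z_L$. If $H_1$ or some $H_{k+1}-H_k$ is not positive semidefinite, then $\inf_{\mathcal P}\Psi=-\infty$. Otherwise, take $X$ from steps 1 and 2, $\Gamma_0=XGX^T$, and $\Gamma_k=0$ for $k\ge1$. This gives $\Psi=\langle X^TH_1X,G\rangle\le m$.

By Fact S1, some element of $\mathcal P$ satisfies
$$\sum_{k=0}^LM_k\operatorname{tr}\Gamma_k+\sum_{k=1}^L\max_{Z\in\mathcal Z_k}\langle Z,\Gamma_{k-1}-\Gamma_k\rangle\le2m.\tag{S3}$$
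Every term in (S3) is nonnegative.

### D. Proof of step 4

Discard the indices with $\sum_kM_k\Gamma_k(i,i)>4/\beta$. By (S3), there are at most $\beta m/2$ of them. The remaining indices satisfy (b).

For $1\le k\le L$, join distinct $i,j\in[m]$ when $|(\Gamma_{k-1}-\Gamma_k)(i,j)|>\delta$. Choose an edge-maximal subgraph with all degrees at most $n_k=\lceil R\Lambda_k\rceil$. Let $V_k$ be its set of vertices of degree exactly $n_k$.

On the edges of this subgraph, let $Z$ equal $R/n_k$ times the sign of the corresponding entry of $\Gamma_{k-1}-\Gamma_k$. Let $Z$ vanish elsewhere. Then $Z\in\mathcal Z_k$ and
$$\langle Z,\Gamma_{k-1}-\Gamma_k\rangle\ge R\delta|V_k|=Q|V_k|.$$
By (S3), $\sum_k|V_k|\le2m/Q\le\beta m/2$. Discard these vertices too, and let $\mathcal I$ be what remains.

By maximality, every edge with both ends outside $V_k$ belongs to the subgraph. Thus, counting the diagonal, each row has at most $n_k$ entries in $\mathcal I$ of magnitude above $\delta$. Since $n_k\le Q^{6+8pP_k}\le Q^{9pP_k}$, this proves (c). ∎

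## S.III. Proof of Proposition 3

Set $\alpha=\tau/\mu$, which is at least $1/Q$ by (5). Write $\Delta_k=Q^{12pP_k}$, and fix $t\in\mathcal T$.

- *Step 1:* We record a greedy approximation lemma.
- *Step 2:* We approximate $t$ by sparse vectors at levels $0,\dots,L-1$.
- *Step 3:* We threshold the partial sums to keep their supports small.
- *Step 4:* We assemble the dictionary.

### A. Proof of step 1

*Lemma S1:* Suppose $\Gamma\succeq0$, $\Gamma(i,i)\le\sigma^2$ on $\mathcal I$, and $uu^T\preceq r^2\Gamma$. There is a vector $c$ such that $|u-\Gamma c|\le\alpha$ on $\mathcal I$ and $c^T\Gamma c\le4r^2$. It is a sum of at most $r^2\sigma^2/\alpha^2$ terms $\pm(\alpha/\sigma^2)e_i$, where $e_i$ is a coordinate vector with $i\in\mathcal I$.

*Proof:* Write $\Gamma(i,j)=\langle\varphi_i,\varphi_j\rangle$. The hypothesis on $u$ gives $u_i=\langle\varphi_i,z\rangle$ for some $z$ with $\|z\|\le r$. Start from $z'=z$. While some $i\in\mathcal I$ has $|\langle\varphi_i,z'\rangle|>\alpha$, subtract $(\alpha/\sigma^2)\operatorname{sgn}(\langle\varphi_i,z'\rangle)\varphi_i$ from $z'$. Each step lowers $\|z'\|^2$ by at least $\alpha^2/\sigma^2$. The accumulated coefficients form $c$, and $c^T\Gamma c=\|z-z'\|^2\le4r^2$. ∎

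### B. Proof of step 2

Starting from $u_0=Xt$, we construct vectors with $u_ku_k^T\preceq16^k\Gamma_k$. For $k<L$, apply Lemma S1 to $u_k$ with
$$\Gamma=\Gamma_k+\Gamma_{k+1},\qquad r=4^k,\qquad\sigma_k^2=\frac{16}{\beta S_k}.$$
Let $c_k$ be the output and $N_k$ its number of terms. Then
$$N_k\le\frac{16^{k+1}}{\beta S_k\alpha^2},\qquad\|c_k\|_1\le\frac{16^k}{\alpha}\le\frac Q\alpha.\tag{S4}$$
Set $u_{k+1}=2\Gamma_{k+1}c_k$. By the Cauchy–Schwarz inequality,
$$u_{k+1}u_{k+1}^T\preceq4(c_k^T\Gamma_{k+1}c_k)\Gamma_{k+1}\preceq16^{k+1}\Gamma_{k+1},$$
so the construction continues. Note that
$$(\Gamma_k+\Gamma_{k+1})c_k=(\Gamma_k-\Gamma_{k+1})c_k+u_{k+1}.$$

From now on, restrict all vectors and matrices to $\mathcal I$. Let $B_k$ be $\Gamma_k-\Gamma_{k+1}$ with entries of magnitude at most $Q^{-3}$ replaced by zero, and put $v_k=B_kc_k$. By (S4), this replacement changes each coordinate of the product by at most $Q^{-2}/\alpha\le\alpha$. Hence $|u_k-v_k-u_{k+1}|\le2\alpha$.

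We also have $|t-u_0|\le\alpha$ and
$$|u_L(i)|^2\le\frac{8\cdot16^L}{\beta S_L}\le2Q^{-3}\le\alpha^2.$$
Writing $z_k=\sum_{l=k}^{L-1}v_l$, we obtain
$$|t-z_0|\le(2L+2)\alpha.\tag{S5}$$

Let $\mathcal A_k$ consist of the nonzero columns of $\pm(\alpha/\sigma_k^2)B_k$, each with cost $\log(2\Delta_{k+1})$. By symmetry of $B_k$ and Proposition 2(c), this is a local dictionary of width $Q^{9pP_{k+1}}\le\Delta_{k+1}$. It does not depend on $t$, and $v_k$ is a sum of at most $N_k$ of its members.

### C. Proof of step 3

Put $\gamma=(2L+3)\alpha$ and $y_L=0$. For $k=L-1,\dots,0$, obtain $y_k$ from $v_k+y_{k+1}$ by setting to zero all entries of magnitude at most $2^{L-1-k}\gamma$. By induction,
$$|y_k-z_k|\le(2^{L-k}-1)\gamma.\tag{S6}$$
In particular, $|t-y_0|\le2^L\gamma=\tau$.

Let $\Omega_k$ be the union of $\{i:|t_i|>\alpha\}$ and the supports of $v_0,\dots,v_{k-1}$. Outside $\Omega_k$, we have $|z_k|=|z_0|\le\gamma$ by (S5). Then (S6) gives $|v_k+y_{k+1}|\le2^{L-1-k}\gamma$ there. Thus $y_k$ vanishes outside $\Omega_k$.

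By (5) and (S4), $\sum_lN_l\le Q^4$. Consequently,
$$|\operatorname{supp}y_k|\le K\alpha^{-p}+Q^{4+9pP_k}\le\Delta_k.\tag{S7}$$

### D. Proof of step 4

Let $\mathcal D_L$ be empty. For $k=L-1,\dots,0$, apply Proposition 1 to $\mathcal A_k$, $\mathcal D_{k+1}$ and the map that defines $y_k$, with width $\Delta_{k+1}$. Let $\mathcal D_k$ consist of the resulting members with at most $\Delta_k$ nonzero entries. These dictionaries do not depend on $t$.

Inductively, $y_k$ is a sum of at most $\sum_{l\ge k}N_l$ members of $\mathcal D_k$. Indeed, the terms supplied by Proposition 1 have disjoint supports, so (S7) shows that none of them was excluded.

Stage $k$ adds at most $CP_{k+1}\log Q\sum_{l\ge k}N_l$ to the cost. By (3) and (S4), the cost of $y_0$ is therefore at most
$$C\log Q\sum_lN_l\sum_{k\le l}P_{k+1}\le C\log Q\sum_lN_lP_{l+1}\le\frac{C\log Q}{\beta\alpha^2}.$$
Its number of terms is at most $C/(\beta\alpha^2)$. Substituting $\alpha=\tau/\mu$ and using (4) proves the proposition with the dictionary $\mathcal D_0$. ∎

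## S.IV. Proof of Theorem 1

Increasing $K$ enlarges $\mathcal T$, so we may assume $K\ge Q_0\ge4$.

- *Step 1:* We approximate each $t\in\mathcal T$ at all dyadic accuracies.
- *Step 2:* We expand $|t|^p$ into increments of truncated losses.
- *Step 3:* We balance the local pieces of all increments at once.

### A. Proof of step 1

Let $\tau_j=2^{-j}$ and $J=\lceil\log_2K\rceil$. For $r\ge1$, set $Q_r=K^{6r}$ and $\beta_r=1/(4r^2)$. These parameters satisfy Assumption 1. Let $\mathcal I$ be the intersection of the corresponding sets from Proposition 2. Since $\sum_r\beta_r<1/2$, we have $|\mathcal I|\ge m/2\ge32$. Restrict all vectors to $\mathcal I$.

For $j\ge1$, put $r=\lceil j/J\rceil$, so that $\tau_j/2\ge Q_r^{-1/2}$. Proposition 3 provides an approximation $y^{(j)}$ of $t$ with accuracy $\tau_j/2$. Define
$$t^{(j)}=\operatorname{sgn}(y^{(j)})\max\{|y^{(j)}|-\tau_j/2,\,0\},\qquad t^{(0)}=y^{(0)}=0.$$
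For all $j\ge0$,
$$|t^{(j)}-t|\le\tau_j,\qquad|t^{(j)}|\le|t|.\tag{S8}$$

### B. Proof of step 2

Define
$$h_j(u)=\min(|u|,K\tau_j)^p,\qquad g_j=h_j(t^{(j)})-h_j(t^{(j-1)}).$$
We have $|t|^p=\sum_{j\ge1}(h_{j-1}-h_j)(t)$. Summation by parts gives
$$\sum_{j\ge1}g_j=\sum_{j\ge1}(h_{j-1}-h_j)(t^{(j-1)}).$$

The function $h_{j-1}-h_j$ varies only where $K\tau_j\le|u|\le2K\tau_j$, and its Lipschitz constant is $p(2K\tau_j)^{p-1}$. By (S8), its values at $t_i$ and $t_i^{(j-1)}$ can differ only if $K\tau_j/2\le|t_i|\le3K\tau_j$. This holds for at most three values of $j$, and each difference is at most $p(4|t_i|)^p/K$. Hence
$$\Big\||t|^p-\sum_{j\ge1}g_j\Big\|_1\le C.\tag{S9}$$

By (S8), we also have $|g_j(i)|\le3p\tau_j|t_i|^{p-1}$, and $g_j(i)=0$ when $|t_i|>2K\tau_j$. Since $|t_i|\le1$ and $\sum_i|t_i|^p\le K$,
$$\|g_j\|\le3p\,\tau_j\sqrt K\,\min(1,2K\tau_j)^{(p-2)/2}.\tag{S10}$$

### C. Proof of step 3

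The vector $g_j$ is a fixed coordinatewise function of $(y^{(j)},y^{(j-1)})$ that vanishes at the origin. Propositions 1 and 3 therefore give a local dictionary $\mathcal G_j$, independent of $t$, such that each $g_j$ is a sum of disjointly supported members $g\in\mathcal G_j$. Because $j+4\le C\log Q_r$, the terms of this sum satisfy
$$\sum_g(\kappa(g)+j+4)\le C\beta_r^{-1}\tau_j^{-2}\log^5Q_r\le Cr^7\tau_j^{-2}\log^5K.\tag{S11}$$

Apply Fact S2 to all members $g$ of all the $\mathcal G_j$, with thresholds $4\sqrt{\kappa(g)+j+4}$. Include the vector $(\|b_i\|^p)_{i\in\mathcal I}$ with threshold zero. Summing (2) over $i$ verifies the hypothesis:
$$1+\sum_{j\ge1}e^{-j-4}\sum_{g\in\mathcal G_j}e^{-\kappa(g)}\le1+|\mathcal I|\sum_{j\ge1}e^{-j-4}\le\frac{|\mathcal I|}{16}.$$
Extend the resulting vector $s$ by zero to $[m]$. It satisfies $\sum_is_i\|b_i\|^p=0$. After replacing $s$ by $-s$ if necessary, at least $m/8$ of its entries equal $-1$.

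Disjointness of the supports, the Cauchy–Schwarz inequality, (S10) and (S11) give
$$|\langle s,g_j\rangle|\le Cr^{7/2}\sqrt K\,(\log K)^{5/2}\min(1,2K\tau_j)^{(p-2)/2}.$$
Each $r$ corresponds to $J$ values of $j$, and these satisfy $2K\tau_j\le K^{2-r}$. Combining this with (S9),
$$\Big|\sum_is_i|t_i|^p\Big|\le C+CJ\sqrt K\,(\log K)^{5/2}\sum_{r\ge1}r^{7/2}\min(1,2^{2-r})^{(p-2)/2}.$$
The series converges because $p>2$. ∎

## S.V. Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

After rescaling the data, assume $\lambda=1$. Start with unit weights. We reduce their support while maintaining $\sum_iw_i\|a_i\|^p\le D$.

Let $m$ be the current size, put $K=m/(2D)$, and suppose $K\ge e^7$. At least $m/2\ge64$ indices in the support satisfy $w_i\|a_i\|^p\le1/K$. Apply Theorem 1 to the corresponding vectors $b_i=(Kw_i)^{1/p}a_i$. Set $w_i'=(1+s_i)w_i$ at those indices, and leave the other weights unchanged. This preserves $\sum_iw_i\|a_i\|^p$ and removes at least $m/16$ observations.

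If $F_w(x)+\|x\|^p=1$, then $(\langle b_i,x\rangle)_i\in\mathcal T$. By homogeneity, for every $x$,
$$|F_{w'}(x)-F_w(x)|\le\eta(K)\big(F_w(x)+\|x\|^p\big),\qquad\eta(K)=\frac{C\log^{7/2}K}{\sqrt K}.$$

Repeat this step while $K\ge K_*:=C'\varepsilon^{-2}\log^7(1/\varepsilon)$, where $C'$ is a sufficiently large constant depending on $p$. The function $\eta$ decreases on $[e^7,\infty)$, and each step multiplies $K$ by at most $15/16$. The relative errors therefore sum to at most
$$\sum_{l\ge0}\eta\big(K_*(16/15)^l\big)\le C\eta(K_*)\le\varepsilon/2.$$
Thus $F_w(x)+\|x\|^p$ changes overall by a factor in $[1-\varepsilon/2,e^{\varepsilon/2}]\subset[1-\varepsilon,1+\varepsilon]$. The final size is less than $2DK_*$. ∎

### B. Proof of Theorem 3

We may assume that the data span $\mathbb R^d$. Following Lewis [14], maximize $\det U$ over the compact set of matrices with $\sum_i\|Ua_i\|^p\le d^{p/2}$. The maximizer is invertible, and the constraint holds with equality. Replacing $a_i$ by $Ua_i$ does not change which weights are coresets, so assume $U=\mathbf I$.

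The Lagrange condition makes $\sum_i\|a_i\|^{p-2}a_ia_i^T$ a multiple of the identity. Taking traces shows that the multiple is $d^{p/2-1}$. By Hölder's inequality,
$$d^{p/2-1}\|x\|^2=\sum_i\|a_i\|^{p-2}\langle a_i,x\rangle^2\le d^{p/2-1}F(x)^{2/p}.$$
Hence $\|x\|^p\le F(x)$ for all $x$. Theorem 2, with $\lambda=1$, $D=d^{p/2}$ and accuracy $\varepsilon/2$, now gives the required coreset. ∎
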